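\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Finding Stationary Points by Imprecise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precise comparisons must be if they are to produce an $\epsilon$-stationary point of a non-convex $f\colon\R^n\to\R$ with $p$ Lipschitz derivatives. Suppose that the oracle may answer arbitrarily when two values differ by at most $\delta$. For every $p$ and $n$, the largest $\delta$ at which polynomially many queries suffice is
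\[
\widetilde\Theta\big(\min\{\epsilon^{4/3},\ \epsilon^{1+1/p}/\sqrt n\}\big).
\]
The first term has no counterpart for function values: in fixed dimension, the accuracy attainable by comparisons improves with smoothness up to third order and no further. We also determine how many noisy comparisons are needed when no link function is assumed. If the advantage of an answer at gap $t$ is at least of order $t^{\kappa-1}$, with $\kappa\ge2$, and the Hessian is Lipschitz, the query complexity is $\widetilde\Theta(n^{\kappa}/\epsilon^{3\kappa-3/2})$ in every dimension above a polylogarithm. Both algorithms output a single point.
\end{abstract}

\section{Introduction}
A point $x$ is $\epsilon$-stationary for $f\colon\R^n\to\R$ if $\|\nabla f(x)\|\le\epsilon$. We consider finding such a point for $f$ in the class $\F_p$ of functions with $f(0)-\inf f\le1$ whose derivatives of orders $1,\dots,p$ are $1$-Lipschitz. Other constants reduce to these by scaling $f$. With exact derivatives up to order $p$, the dimension-free query complexity is $\Theta(\epsilon^{-1-1/p})$~\cite{birgin,carmon}.

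In optimization from preferences, one can only ask which of two points has the larger value. When the answers are exact, they determine gradient directions~\cite{tao,sx} and support random search~\cite{stp} and near-optimal convex optimization~\cite{rm}. Wang, Zhang, Tao, Zhang and Li~\cite{wang} asked whether they can also exploit higher-order smoothness of a non-convex function. For $p=2$ they proposed an $\widetilde O(n^2/\epsilon^{1.5})$-query method. It relies on exact comparisons of extremely close values, and its guarantee is only that some iterate is stationary. They left stochastic oracles and lower bounds open.

People and simulators are least dependable exactly when two values are close. There are two classical ways to express this without modelling the errors. Let $S\in\{\pm1\}$ be the answer to a query $(x,y)$, and let $D=f(x)-f(y)$.
\begin{itemize}
\item The oracle has \emph{resolution $\delta$} if $S=\sgn D$ whenever $|D|>\delta$. The other answers are arbitrary and may depend on the past. This is the model of just noticeable differences~\cite{luce,afhn}.
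\item The oracle is \emph{$(\mu,\kappa)$-reliable}, where $0<\mu\le1$, if
\begin{equation}\label{eq:rel}
\sgn(D)\,\E[S\mid\text{past}]\ \ge\ \mu\min\{|D|,1\}^{\kappa-1}.
\end{equation}
This is the condition of Jamieson, Nowak and Recht~\cite{jnr}, with error probabilities that may depend on the past. Bradley--Terry and Thurstone answers satisfy it with $\kappa=2$.
\end{itemize}
An exact oracle belongs to both models. In neither of them, therefore, does the frequency of errors measure a difference of values.

For the first model, Ajtai et al.~\cite{afhn} studied sorting and selection, and Lobanov et al.~\cite{lobanov} studied coordinate methods with boundedly perturbed comparisons. Sharp thresholds are known for adversarially perturbed \emph{values}, in convex minimization~\cite{rl} and for second-order stationary points~\cite{jin}. For the second model, the bounds of~\cite{jnr} concern strongly convex functions. In the non-convex case, El Bakkali et al.~\cite{elb} analyzed random search with noisy comparisons. Other recent results assume a link function, that is, $\E S=\Phi(D)$ for a fixed $\Phi$. Chayti et al.~\cite{chayti} invert a known link. Chen, Scheinberg and Xiong~\cite{csx} allow an unknown smooth link, and use $O(n^2\epsilon^{-6})$ queries for $p=1$ and $O(n^2\epsilon^{-5})$ for $p=2$.

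\paragraph{Our results.}
An algorithm \emph{finds} a stationary point if it outputs one point, which is stationary with probability at least $2/3$. Our first result gives the resolution required for every order of smoothness and every dimension.

\begin{theorem}\label{thm:res}
Fix $p\ge1$. For $n\ge1$ and sufficiently small $\epsilon$, put
\[
\delta^\star=\min\{\epsilon^{4/3},\ \epsilon^{1+1/p}/\sqrt n\}.
\]
If $\delta\le c\,\delta^\star/\log(n/\epsilon)$, then $\mathrm{poly}(n/\epsilon)$ queries of resolution $\delta$ find an $\epsilon$-stationary point of every $f\in\F_p$. If $\delta\ge C\delta^\star\log(n/\epsilon)$, polynomially many queries do not suffice. If $\delta\ge C\epsilon^{4/3}$, no number of queries suffices, even for convex functions of one variable.
\end{theorem}

In fixed dimension, values with additive error $\delta$ give gradients to accuracy $O(\delta^{p/(p+1)})$ by finite differences. Up to logarithms, the best gradient norms attainable by comparisons are instead
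\[
\delta^{1/2},\quad\delta^{2/3},\quad\delta^{3/4},\quad\delta^{3/4},\quad\delta^{3/4},\ \dots\qquad(p=1,2,3,4,5,\dots).
\]
Thus comparisons are as accurate as values precisely when $p\le3$. Theorem~\ref{thm:res} counts queries only, and the degree of its polynomial grows with $p$. In the smoothness class of~\cite{wang} we also obtain the optimal number of noisy queries.

\begin{theorem}\label{thm:noise}
Fix $\kappa\ge2$ and $p\in\{1,2\}$. With a $(\mu,\kappa)$-reliable oracle,
\[
\widetilde O\big(n^{\kappa}\mu^{-2}\epsilon^{-(2\kappa-1)(1+1/p)}\big)
\]
queries find an $\epsilon$-stationary point of every $f\in\F_p$. For $n\ge C\log^2(n/\mu\epsilon)$, every algorithm needs this many queries, up to logarithmic factors.
\end{theorem}

For $\kappa=p=2$, this improves the $n^2\epsilon^{-5}$ of~\cite{csx} to $n^2\epsilon^{-4.5}$ and requires no link. The algorithm uses \eqref{eq:rel} only for gaps above $\delta^\star/\mathrm{polylog}(n/\mu\epsilon)$. It therefore attains the optimal resolution and the optimal query count together.

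\paragraph{Techniques.}
Comparisons cannot distinguish $f$ from an increasing function of $f$. Such a change rescales the Hessian and adds a multiple of $\nabla f\nabla f^\top$ to it. For this reason we do not estimate Hessians, and we use none of the results of~\cite{wang}.

For Theorem~\ref{thm:res}, we measure the values of $f$ on a sphere against a \emph{ruler}, a segment along which $f$ takes nearly all of those values. By concentration of measure, a ruler of relative length $\widetilde O(1/\sqrt n)$ exists, and we can locate one from a ranked sample. On so short a segment, $f$ is very close to a polynomial with $p+1$ unknown coefficients. This places the gradient near a known subspace of constant dimension (Section~\ref{sec:sub}). Inside that subspace, we read the signs of derivatives from pairs of points of equal height (Section~\ref{sec:res}). That step works for cubics. For quartics it is impossible, essentially because $t^2$ and $t^4-t$ order the line in the same way up to a bounded tolerance.

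For Theorem~\ref{thm:noise}, randomized truncation in the style of Rhee and Glynn~\cite{rg} gives an almost unbiased estimate of the \emph{sign} of a gap, however the oracle chooses its errors. Sign descent then follows gradient flow at an unknown, varying speed. We raise and lower the step size geometrically, and show that the iterates shadow an exact flow line of a quadratic model (Section~\ref{sec:noise}). Shadowing is a standard idea from hyperbolic dynamics. For ordinary stochastic gradients, local quadratic models and geometric step decay were analyzed in~\cite{flz} and~\cite{gkkn}.

The query lower bound chains $\epsilon^{-1-1/p}$ hidden directions, as in~\cite{carmon}. To fit them into few dimensions we use a hierarchy of gated registers of increasing scale. Wu et al.~\cite{wu} use such a hierarchy for exact derivative oracles. Our oracle answers correctly whenever the answer is already predictable, and nearly as noisily as permitted otherwise (Section~\ref{sec:low}).

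\paragraph{Open questions.}
\begin{itemize}
\item What is the query complexity under \eqref{eq:rel} for $1<\kappa<2$, or for $p\ge3$? Our lower bound holds for every $p$ when $\kappa\ge2$.
\item The oracle in that lower bound depends on earlier queries. Is a memoryless oracle easier when $\kappa>2$?
\item Does polynomially many queries still mean resolution $\epsilon^{4/3}$ in high dimension if a long list of outputs is allowed?
\end{itemize}

\section{Preliminaries}
\paragraph{Basic notation.}
Norms are Euclidean or operator norms. Constants $C,c>0$ depend only on $p$ and $\kappa$, and $\epsilon\le c$ throughout. We set
\[
\ell=\lceil C_0\log(n/\mu\epsilon)\rceil,
\]
with $\mu=1$ in the resolution model. The constant $C_0$ is chosen last and is large compared with all the others. The notation $\widetilde O$ hides powers of $\ell$. In upper bounds we assume $n\ge3$, adding unused variables if necessary. If $\nabla f$ is $m$-Lipschitz, then $\|\nabla f(x)\|^2\le2m(f(x)-\inf f)$.

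\paragraph{Probabilistic tools.}
Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^n$.

\begin{fact}[see~\cite{ledoux}]\label{f:sphere}
An $L$-Lipschitz function on the sphere deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$. Hence, by Kantorovich duality, the uniform laws on two sets of measure at least $\theta\le1/2$ have a coupling with mean distance at most $C\sqrt{\log(1/\theta)/n}$. A coordinate $u_1$ satisfies $\Pr[u_1\ge t]\le e^{-nt^2/2}$ and $1/(2\sqrt n)\le\E|u_1|\le1/\sqrt n$. For $n\ge3$ its density is at most $\sqrt n$.
\end{fact}

\begin{fact}[\cite{vc}]\label{f:vc}
Consider the sets $\{Q\ge0\}\cap\{Q'<0\}$, where $Q,Q'$ are polynomials of degree at most $p$. With probability $1-\theta$, a sample of size $\mathrm{poly}(n/\theta)$ from $\sigma$ gives every such set a frequency within $\theta^2$ of its measure.
\end{fact}

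\begin{fact}[\cite{pinelis}]\label{f:pin}
Let a martingale in $\R^n$ start at $0$ and have increments of norm at most $b$. The probability that its norm ever reaches $t$ while the sum of the conditional second moments of its increments is at most $v$ is at most $2\exp(-t^2/(2v+2bt/3))$.
\end{fact}

\begin{fact}[see~\cite{ledoux}]\label{f:lc}
If $v$ has density proportional to $e^{-d\|v\|^2}$ times a log-concave function, then $\ip wv$ has variance at most $\|w\|^2/(2d)$. It deviates from its mean by more than $t$ with probability at most $2e^{-dt^2/\|w\|^2}$.
\end{fact}

\paragraph{Sorting and bisection.}
Part (a) of the next lemma is from~\cite{afhn}.

\begin{lemma}\label{l:prim}
Let the oracle have resolution $\delta$.
\begin{enumerate}
\item[(a)] With $M^2$ queries, any $M$ points can be ordered so that $f(x_i)\ge f(x_j)-2\delta$ for all $i<j$.
\item[(b)] Let $E\ge\delta$ and $f(a)-E\le f(y)\le f(b)+E$. Suppose that $\|a-b\|\le C$ and $\|\nabla f\|\le C$ on $[a,b]$. Bisection with $O(\log(2+1/E))$ queries returns $z\in[a,b]$ with $|f(z)-f(y)|\le2E$.
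\end{enumerate}
\end{lemma}
\begin{proof}
For (a), compare all pairs. In a tournament, a vertex of maximum out-degree reaches every other vertex in at most two steps. Put it first, delete it, and repeat. For (b), compare the midpoint with $y$. Replace $b$ by the midpoint if it is declared larger, and replace $a$ otherwise. This preserves the two inequalities and halves the segment.
\end{proof}

\section{Gradient Subspace Estimation by Comparisons}\label{sec:sub}
At the resolution of Theorem~\ref{thm:res}, the direction of the gradient need not be identifiable. This section shows that only a constant number of its degrees of freedom are lost.

\begin{alg}[\texttt{ComparisonSubspace}$(x,r,\eta)$]\label{a:sub}
Set $\theta=c\eta r^{2p+2}/n$, take a sufficiently large $M=\mathrm{poly}(n/\theta)$, and let $k=\lceil\theta M\rceil$. Draw $u_1,\dots,u_M$ from $\sigma$, and let $U$ have these rows. For each $s\in\{r/p,2r/p,\dots,r\}$, do the following.
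\begin{enumerate}
\item Sort the points $x+su_i$ by Lemma~\ref{l:prim}(a), and temporarily index them in that order.
\item Find the least $j$ for which a polynomial $Q$ of degree at most $p$ has $Q(u_i)\ge0$ for $i\le k$ and $Q(u_i)<0$ for $i>j$. Let $S^+$ be the subset $\{Q\ge0\}$ of the sphere. Define $S^-$ in the same way from the reversed order.
\item Take a coupling of the uniform laws on $S^-$ and $S^+$ with least mean distance. Draw $(a,b)$ from it, conditioned on $\|a-b\|\le\ell/\sqrt n$.
\item For each $i$, bisect the segment $t\mapsto x+s(a+t(b-a))$, $t\in[0,1]$, against $x+su_i$. Call the resulting parameter $t_{s,i}$.
\end{enumerate}
In the original indexing, let $V\subseteq\R^M$ be spanned by the vectors $(t_{s,i}^{\,e})_{i\le M}$, over all $s$ and $0\le e\le p$. Return $W=U^+V$, where $U^+$ is the pseudoinverse. If a step is undefined, return $\{0\}$.
\end{alg}

\begin{theorem}\label{thm:sub}
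Let $f\in\F_p$, $\|\nabla f(x)\|\le5$, $r,\eta\in(0,1/2]$ and $\ell\ge C\log(n/r\eta)$. Suppose that the oracle has resolution $\zeta:=\ell r^{p+1}/\sqrt n$. Algorithm~\ref{a:sub} makes $\mathrm{poly}(n/r\eta)$ queries and returns a subspace of dimension at most $p^2+1$. With probability at least $1-\eta$,
\[
\dist(\nabla f(x),W)\le C\ell r^p .
\]
\end{theorem}
\begin{proof}
The query and dimension bounds are immediate. Let $T(v)$ be the degree-$p$ Taylor polynomial of $f(x+v)$. The remainder $f(x+su)-T(su)$ is $r^{p+1}$-Lipschitz in $u$. Let $P_s(u)$ be $T(su)$ plus the mean of this remainder. By Fact~\ref{f:sphere},
\begin{equation}\label{eq:typ}
|f(x+su)-P_s(u)|\le\zeta
\end{equation}
outside a set of measure $2e^{-c\ell^2}\le\theta^2/M$. With probability $1-C\theta$, all samples satisfy \eqref{eq:typ} for all $s$, the conclusion of Fact~\ref{f:vc} holds, and $U^\top U\succeq\frac M{2n}I$. The last event follows from Hoeffding's inequality applied to each entry. Assume these events, and fix $s$.

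\emph{The segment covers almost all sampled values.}
In sorted order, $P_s(u_i)\ge P_s(u_{i'})-4\zeta$ for $i<i'$. Let $\tau=\min_{i\le k}P_s(u_i)$, and let $j'$ be the last index with $P_s(u_{j'})\ge\tau$. The polynomial $P_s-\tau$ is feasible for $j'$ in step~2, so $j\le j'$. Every sample in $S^+$ therefore has $P_s\ge\tau-4\zeta$. Fact~\ref{f:vc} gives
\[
\sigma(S^+)\ge\theta/2,\qquad\sigma\big(S^+\cap\{P_s<\tau-4\zeta\}\big)\le\theta^2 .
\]
The symmetric statements hold for $S^-$. By Fact~\ref{f:sphere} and Markov's inequality, the event conditioned on in step~3 has probability at least $1/2$. So $b$ has density at most $4/\theta$ with respect to $\sigma$. With probability $1-8\theta$ it satisfies both \eqref{eq:typ} and $P_s(b)\ge\tau-4\zeta$. Also $P_s(u_i)\le\tau+4\zeta$ for $i>k$. Arguing in the same way for $a$, we obtain
\[
f(x+sa)-10\zeta\le f(x+su_i)\le f(x+sb)+10\zeta\qquad(k<i\le M-k).
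\]
For these $i$, step~4 matches $f(x+su_i)$ to within $20\zeta$.

\emph{The segment has few parameters.}
Along it, $f$ differs from a polynomial of degree $p$ in $t$ by at most $(r\|a-b\|)^{p+1}\le2^p\zeta$. Thus $P_s(u_i)$ equals this one polynomial at $t_{s,i}$, with error $C\zeta$ for $k<i\le M-k$. For the other $2k$ indices the error is at most $C(1+\zeta)$, because the gradient is bounded near $x$. Since $\theta\le\zeta^2$, the vector $(P_s(u_i))_i$ lies within $C\zeta\sqrt M$ of $V$.

\emph{Recovering the gradient.}
The space $V$ contains the constant vectors, so the same bound holds for $(T(su_i))_i$, and also for $s=0$. Lagrange interpolation gives constants $\alpha_j$, depending only on $p$, with
\[
r\ip{\nabla f(x)}u=\sum_{j=0}^p\alpha_jT(jru/p).
\]
Hence $\dist(rU\nabla f(x),V)\le C\zeta\sqrt M$. Apply $U^+$, which satisfies $U^+U=I$ and $\|U^+\|\le\sqrt{2n/M}$. The total failure probability is $C\theta\le\eta$.
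\end{proof}

Step~3 makes no queries. Efficient versions of such transport steps in product spaces are studied in~\cite{emm}.

\section{Finding Stationary Points at Limited Resolution}\label{sec:res}
Let $\bar p=\min\{p,3\}$. For a small constant $c_1$, set
\[
\rho=(c_1\epsilon)^{1/\bar p},\qquad\xi=\rho^{\bar p+1},\qquad r=(c_1\epsilon/\ell)^{1/p}.
\]
The hypothesis $\delta\le c\,\delta^\star/\log(n/\epsilon)$, with $c$ small in terms of $C_0$, gives $\delta\le\min\{\xi,\ell r^{p+1}/\sqrt n\}$.

\subsection{The sign of a directional derivative}
For a unit vector $w$, call $x\pm1000\rho w$ and $x\pm\rho w/1000$ the \emph{test points} of $(x,w)$.

\begin{lemma}\label{l:line}
Let $\|\nabla f(x)\|\le5$. With $O(\ell)$ queries one can compute a sign $\varsigma$ with the following property. If all four test points have value at least $f(x)-200\xi$, then
\[
\varsigma\ip{\nabla f(x)}w\ge|\ip{\nabla f(x)}w|-C\rho^{\bar p}.
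\]
\end{lemma}
\begin{proof}
Put $R=1000$. For $|t|\le R$, Taylor's theorem gives
\[
\varphi(t):=\frac{f(x+\rho tw)-f(x)}{\xi}=a_1t+a_2t^2+a_3t^3+O(1),\qquad a_1=\frac{\ip{\nabla f(x)}w}{\rho^{\bar p}} .
\]
For $j=1,2$, bisect the interval from $-(j-\frac14)$ to $-(j+\frac14)$ against the point $j$. Call the result $-t_j$. Define
\[
d_j=j-t_j,\qquad q_j=j^2-jt_j+t_j^2,\qquad\varsigma=\sgn(d_2q_1-d_1q_2).
\]
It suffices to show that $\varsigma=\sgn a_1$ when $|a_1|$ exceeds a large constant.

The assumption on the test points gives
\[
|a_1+a_3/R^2|\le a_2/R+O(1),\qquad|a_1/R^2+a_3|\le a_2/R+O(1).
\]
Hence $a_2\ge\frac R2\max\{|a_1|,|a_3|\}$, and in particular $a_2$ is large and positive. The quadratic term then ensures $\varphi(-j+\frac14)\le\varphi(j)\le\varphi(-j-\frac14)$. Lemma~\ref{l:prim}(b) gives $\varphi(j)-\varphi(-t_j)=O(1)$. Dividing by $j+t_j$ yields $a_1+a_2d_j+a_3q_j=O(1)$. Eliminating $a_3$ leaves
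\[
a_1(q_2-q_1)=a_2(d_2q_1-d_1q_2)+O(1).
\]
Since $q_2-q_1\ge2$ and $a_2>0$, the claim follows.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:res}}
\begin{alg}[\texttt{CoarseDescent}]\label{a:coarse}
Let $E=\epsilon/40$, $T=\lceil1/\xi\rceil$, $T'=\lceil\rho/E\rceil$ and $\alpha=\xi/(ET')$. Starting from $0$, run $T$ epochs of the following form.
\begin{enumerate}
\item Repeat $T'$ times. Run Algorithm~\ref{a:sub} at the current point $x$ with $\eta=1/(10TT')$. Take an orthonormal basis $(w_i)$ of $W$, compute signs $\varsigma_i$ by Lemma~\ref{l:line}, and move to $x-\alpha\sum_i\varsigma_iw_i$.
\item Collect all iterates of the epoch, including the first and last, and all their test points. Sort them, and start the next epoch from the last point in the order.
\end{enumerate}
Output the point from which a uniformly random one of the $TT'$ steps was taken.
\end{alg}

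\begin{proof}
Step~2 selects a point within $2\xi$ of the least value collected. Hence every epoch starts at a value at most $f(0)+4$, where the gradient has norm at most $4$. The iterates of an epoch move a distance at most $C\xi/E\le1$. So $\|\nabla f\|\le5$ at every iterate, and with probability $9/10$ all calls to Algorithm~\ref{a:sub} succeed. Assume that they do.

Call a step \emph{clean} if the hypothesis on test points in Lemma~\ref{l:line} holds for every $w_i$. Since $\alpha\le\rho^{\bar p}$, a clean step from $x$ decreases $f$ by at least
\[
\alpha\big(\|\nabla f(x)\|-C\ell r^p-C\rho^{\bar p}\big)\ge\alpha\big(\|\nabla f(x)\|-E\big)
\]
for small $c_1$. Call an epoch clean if all its steps are. A clean epoch with mean gradient norm $G$ decreases $f$ by at least $\xi G/E-3\xi$.

In any other epoch, $f$ rises by at most $\xi$ before the first unclean step. That step has a test point $200\xi$ lower. So the epoch decreases $f$ by at least $200\xi-3\xi$.

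The total decrease is at most $1\le\xi T$. For the random output $\hat x$, this gives
\[
200\Pr[\text{its epoch is unclean}]+E^{-1}\,\E\big[\|\nabla f(\hat x)\|\,\mathbf 1_{\text{its epoch is clean}}\big]\le4 .
\]
The overall failure probability is at most $\frac1{10}+\frac1{50}+\frac1{10}<\frac13$. The number of queries is polynomial.
\end{proof}

\section{Finding Stationary Points by Noisy Comparisons}\label{sec:noise}
Let $p\in\{1,2\}$ and $r=(\epsilon/\ell^5)^{1/p}$. In this section we replace $f(x)$ by $f(rx)/r^{p+1}$. The $p$th derivative remains $1$-Lipschitz. The gradient is $m$-Lipschitz with $m=r^{1-p}$, the initial gap is at most $N=r^{-p-1}$, and the goal becomes $\|\nabla f\|\le\ell^5$. Because $\kappa\ge2$, condition \eqref{eq:rel} implies
\begin{equation}\label{eq:lin}
\sgn(D)\,\E[S\mid\text{past}]\ge\nu|D|\quad\text{for }n^{-1/2}\le|D|\le N,\qquad\nu:=\mu N^{1-\kappa}n^{1-\kappa/2}\le1/N .
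\end{equation}
We use nothing else about the oracle. Expectations in the next two lemmas are conditional on the past.

\subsection{Gradient direction estimation without a link}
\begin{alg}[\texttt{RouletteSign}]\label{a:sign}
Let $k_*=\lceil\log_2(\sqrt n/\nu)\rceil$. For $k=0,\dots,k_*$, query the given pair $\ell4^k$ times, and let $\bar S$ be the mean of these answers. If $|\bar S|\ge2^{-k-1}$, return $2^k\sgn\bar S$. Otherwise toss a fair coin, and return $0$ on tails. If the loop ends, return $0$.
\end{alg}

\begin{lemma}\label{l:sign}
Let $X$ be the output and $Q$ the number of queries, for a pair with gap $|D|\le N$. Then
\[
\ell X^2\le Q\le\frac{6\ell n}{\nu^2},\qquad|\E X|\le1,\qquad\E Q\le\frac{C\ell}{\nu\max\{|D|,n^{-1/2}\}} .
\]
If $|D|\ge n^{-1/2}$, then $|\E X-\sgn D|\le1/N$.
\end{lemma}
\begin{proof}
The bounds on $Q$ are immediate. Consider the run in which all coins show heads. Let $k'$ be its last level, and let $s'\in\{0,\pm1\}$ be the sign of its output. A sequence of answers through level $k$ occurs in the true run with $2^{-k}$ times its probability in this run. This holds for adaptive oracles as well. Therefore
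\[
\E X=\E s',\qquad\E Q=\sum_{k\le k_*}\ell2^k\Pr[k'\ge k].
\]
This gives $|\E X|\le1$ and $\E Q\le C\ell\sqrt n/\nu$.

Now let $|D|\ge n^{-1/2}$. By \eqref{eq:lin} and Azuma's inequality, each level has $\sgn(D)\bar S>\nu|D|-2^{-k-1}$ except with probability $e^{-\ell/8}$. If no level fails, no wrong sign is returned, and the run stops by the first level with $2^{-k}\le\nu|D|$. That level has $k\le k_*$ and $2^k\le2/(\nu|D|)$. By the choice of $\ell$, failures contribute at most $1/N$ to the bias and at most $\ell$ to $\E Q$.
\end{proof}

Call $y$ \emph{tame} if $\|\nabla f(y)\|\le N/4$.

\begin{lemma}\label{l:dir}
Let $y$ be tame. Draw $u$ from $\sigma$ and run Algorithm~\ref{a:sign} on $(y+u,y-u)$. There is $\lambda>0$, determined by $y$, such that
\[
\E[Xu]=\lambda(\nabla f(y)+b),\qquad\|b\|\le C\ell^2,\qquad\E Q\le C\ell^2n\lambda/\nu .
\]
\end{lemma}
\begin{proof}
Let $g=\nabla f(y)$, $G=\max\{1,\|g\|\}$ and $\lambda=\E|u_1|/G$. The gap is $D(u)=2\ip gu+e(u)$, where $e$ is odd and $2$-Lipschitz on the unit ball. In particular, $|D|\le N$. If $\|g\|\le1$, Lemma~\ref{l:sign} gives $\|\E[Xu]\|\le\lambda$ and $\E Q\le C\ell\sqrt n/\nu$, which suffices.

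Otherwise, let $\mathcal B$ be the event that $|e(u)|>\ell/\sqrt n$ or $|\ip gu|\le\ell/\sqrt n$. Fact~\ref{f:sphere} gives $\Pr[\mathcal B]\le C\ell/G$. Outside $\mathcal B$, the gap has the sign of $\ip gu$, and $|D|\ge|\ip gu|\ge n^{-1/2}$. By symmetry, $\E[u\sgn\ip gu]=\lambda g$. Hence for every unit vector $a$,
\[
|\ip a{\E[Xu]-\lambda g}|\le\frac{2\ell}{\sqrt n}\Pr[\mathcal B]+2\Pr\Big[|\ip au|>\frac\ell{\sqrt n}\Big]+\frac1{N\sqrt n}\le\frac{C\ell^2}{G\sqrt n}.
\]
This bounds $b$. The density of $\ip gu$ is at most $\sqrt n/G$, so
\[
\E Q\le\frac{C\ell}\nu\Big(\sqrt n\Pr[\mathcal B]+\frac{2\sqrt n}G\log(G\sqrt n)\Big)\le\frac{C\ell^2\sqrt n}{\nu G}.\qedhere
\]
\end{proof}

The factor $\lambda$ is unknown. However, it bounds the expected cost, and the cost bounds the variance. Spending a fixed query budget therefore guarantees progress and limits the noise.

\subsection{The descent algorithm}
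\begin{alg}[\texttt{CyclicSignDescent}]\label{a:cyc}
Set $B=\lceil\ell^6n^2/\nu^2\rceil$, $J=\lceil\log_2m\rceil$, $T=\lceil N/\ell^4\rceil$ and $\omega_k=2^{-|k|}\ell^{-4}$. A \emph{cycle} consists of stages $k=-J,\dots,J$. Stage $k$ repeats the step
\[
y\leftarrow y-\gamma_kXu,\qquad\gamma_k=\omega_k/\sqrt{\ell B},
\]
with $X,u$ as in Lemma~\ref{l:dir}. It ends after the first step at which it has used at least $B$ queries or is at distance at least $1$ from its starting point. Run $T+1$ cycles from $x_0=0$, and let $x_i$ be the endpoint of cycle $i$. Output a uniformly random one of $x_1,\dots,x_T$.
\end{alg}

One step uses at most $B/\ell$ queries and has length at most $1$. So a stage uses at most $2B$ queries, and a cycle stays within distance $4J+2\le\ell$ of each of its endpoints.

For the analysis, assign to step $t$ of stage $k$ the duration $\gamma_k\lambda_t$. Let $y(s)$ and $b(s)$ be the iterate and the bias at time $s$ of a cycle. Define $M$ by
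\begin{equation}\label{eq:flow}
y(s)=y(0)-\int_0^s\big(\nabla f(y(t))+b(t)\big)\,dt+M(s).
\end{equation}
Call stage $k$, of duration $\tau_k>0$, \emph{good} if both of the following hold:
\begin{itemize}
\item any two values of $M$ during the stage differ by at most $\omega_k$;
\item either $\tau_k\ge\omega_k$, or the endpoints of the stage are at distance at least $1$.
\end{itemize}

\begin{lemma}\label{l:stage}
If all points within distance $2$ of its start are tame, a stage is good with probability at least $1-4e^{-\ell/12}$.
\end{lemma}
\begin{proof}
Let $Q_t\in[0,B/\ell]$ be the cost of step $t$ and $\bar Q_t$ its conditional mean. Both
\[
\exp\Big(\frac\ell B\sum(Q_t-2\bar Q_t)\Big)\quad\text{and}\quad\exp\Big(\frac\ell B\sum(\bar Q_t/2-Q_t)\Big)
\]
are supermartingales. With probability $1-2e^{-\ell/8}$, both sums stay below $B/8$. Then $\sum\bar Q_t\le5B$. If the stage exhausts its budget, then also $\sum\bar Q_t\ge B/4$, and Lemma~\ref{l:dir} gives
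\[
\tau_k=\gamma_k\sum\lambda_t\ge\frac{\gamma_k\nu B}{C\ell^2n}\ge\omega_k .
\]
The martingale $\sum(X_tu_t-\E[X_tu_t\mid\text{past}])$ has increments of norm at most $2\sqrt B/\ell$. Their conditional second moments sum to at most $5B/\ell$. By Fact~\ref{f:pin}, its norm stays below $\sqrt B$ except with probability $2e^{-\ell/12}$. The drift within one step is at most $\gamma_k$. So values of $M$ differ by at most $2\gamma_k(\sqrt B+1)\le\omega_k$.
\end{proof}

The next lemma is deterministic and is proved in Appendix~\ref{app:shadow}.

\begin{lemma}\label{l:shadow}
Let $q$ be a quadratic whose Hessian $H$ satisfies $I\preceq|H|\preceq mI$. Let $P_+$ and $P_-$ project onto its positive and negative eigenspaces. Suppose that a cycle of duration $\tau$ has only good stages, and satisfies \eqref{eq:flow} with $q$ in place of $f$ and $\|b\|\le C\ell^2$. Then
\[
q(y(0))-q(y(\tau))\ge c\big(\|P_-\nabla q(y(0))\|+\|P_+\nabla q(y(\tau))\|\big)-C\ell^4 .
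\]
\end{lemma}

\subsection{Proof of the upper bound in Theorem~\ref{thm:noise}}
\begin{proof}
Let $q_i$ be the quadratic with the value and gradient of $f$ at $x_i$ and the following Hessian. For $p=1$ it is $I$. For $p=2$ it is $\nabla^2f(x_i)$, with every eigenvalue in $(-1,1)$ replaced by $1$. Within distance $\ell$ of $x_i$,
\[
\|\nabla f-\nabla q_i\|\le C\ell^2,\qquad|f-q_i|\le C\ell^3 .
\]
After absorbing the gradient error into $b$, Lemma~\ref{l:shadow} applies with $q_i$ to both cycles adjacent to $x_i$, provided they are tame and their stages are good.

Each such cycle raises $f$ by at most $C\ell^4$. As long as all stages have been good, we therefore have $f(x_i)-\inf f\le CN$. Within distance $\ell$ of $x_i$, the gradient then has norm at most $C\sqrt{mN}+m\ell=(Cr+\ell r^2)N\le N/4$. So the next cycle is tame. By induction, Lemma~\ref{l:stage} and a union bound, all stages are good with probability $9/10$.

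On this event, the cycle ending at $x_i$ controls $P_+\nabla f(x_i)$, and the cycle starting there controls $P_-\nabla f(x_i)$. Adding the two inequalities gives
\[
c\|\nabla f(x_i)\|\le f(x_{i-1})-f(x_{i+1})+C\ell^4 .
\]
Summing shows that the mean gradient norm of $x_1,\dots,x_T$ is at most $C\ell^4$. By Markov's inequality, the output has gradient norm at most $\ell^5$ with conditional probability $9/10$. The number of queries is at most
\[
2B(2J+1)(T+1)=\widetilde O(Nn^2/\nu^2)=\widetilde O(n^\kappa N^{2\kappa-1}/\mu^2),\qquad N=\widetilde O(\epsilon^{-1-1/p}).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:low}
We return to the original units and to arbitrary $p$. In any dimension, write
\[
\phi(z)=\sqrt{1+\|z\|^2}-1,\qquad\pi(z)=\nabla\phi(z)=z/\sqrt{1+\|z\|^2}.
\]
Each derivative of $\phi$ of positive order is bounded independently of the dimension.

\subsection{The barrier at third order}
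\begin{theorem}\label{thm:barrier}
Let $\delta\le c$. Suppose that an algorithm makes any number of queries of resolution $\delta$ and outputs a list of $L$ points. For some convex $f\in\F_p$ depending on one coordinate, and some oracle, the list contains an $\epsilon$-stationary point with probability at most $CL\epsilon/\delta^{3/4}$.
\end{theorem}
\begin{proof}
For a small constant $a$, define $\beta\le1$ by $\delta=4a\beta^4$. For $\lambda\in[0,1]$, let
\[
g(t)=a(\phi(t)^2-\beta^3t),\qquad g_0(t)=a\beta^2\phi(t),\qquad f_\lambda=g+\lambda g_0 .
\]
These functions are convex. Since $\phi^2=t^2-2\phi$, they lie in $\F_p$ when $a$ is small.

Suppose that $g_0(s)-g_0(t)>\delta$, that is, $\phi(s)-\phi(t)>4\beta^2$. Then $|s|>|t|$ and $|s|/\phi(s)=\sqrt{1+2/\phi(s)}\le2/\beta$. Therefore
\[
\phi(s)^2-\phi(t)^2>4\beta^2\phi(s)\ge2\beta^3|s|\ge\beta^3|s-t| ,
\]
so $g(s)>g(t)$. Consequently, $g(s)\le g(t)$ implies $f_\lambda(s)-f_\lambda(t)\le\delta$. The exact oracle for $g$ thus has resolution $\delta$ for every $f_\lambda$. With this oracle, the list is independent of a uniformly random $\lambda$.

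We may assume $\epsilon<a\beta^3/3$, as the bound is otherwise trivial. If $|t|\le\beta/2$, then $|f_\lambda'(t)|\ge a(\beta^3-|t|^3-\beta^2|t|)>\epsilon$. If $|t|>\beta/2$, then $|g_0'(t)|\ge a\beta^3/3$, so $|f_\lambda'(t)|\le\epsilon$ has probability at most $6\epsilon/(a\beta^3)$. Take a union bound over the list.
\end{proof}

\subsection{One hidden direction}
For $1/2\le\|v\|\le1$, let
\[
F_0(z)=\phi(z)-1-\ip v{\pi(z)},\qquad E_0=1+\tfrac1{40}.
\]

\begin{lemma}\label{l:leaf}
There is an absolute $c_0\in(0,1/9)$ such that $\|\nabla F_0(z)\|<c_0$ implies $F_0(z)\le-E_0$.
\end{lemma}
\begin{proof}
By rotational symmetry, it suffices to work in the plane. The gradient has norm at least $1/2$ outside a fixed disc. By compactness in $(z,v)$, it is enough to show $F_0\le-1-\frac1{30}$ at exact critical points. At such a point,
\[
v=\Big(1+\frac{\ip vz}{1+\|z\|^2}\Big)z .
\]
The factor lies in $[1/2,3/2]$, so $z$ is a positive multiple of $v$ and the factor is at least $1$. Thus $1/3\le\|z\|\le\|v\|$, and
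$F_0+1\le\|z\|^2/2-\|v\|\|z\|/\sqrt2\le-\|v\|\|z\|/5\le-1/30$.
\end{proof}

From now on, we convert a function $F$ into an instance by setting
\begin{equation}\label{eq:scale}
f(x)=hF(x/r),\qquad r=C\epsilon^{1/p},\qquad h=2\epsilon r/c_0=\Theta(\epsilon^{1+1/p}).
\end{equation}
If the derivatives of $F$ of orders $2,\dots,p+1$ are bounded by constants and $F(0)-\inf F\le1/h$, then $f\in\F_p$. Where $\|\nabla F\|\ge c_0$, the corresponding point of $f$ is not $\epsilon$-stationary.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:res}]
Theorem~\ref{thm:barrier} with $L=1$ covers $\delta\ge C\epsilon^{4/3}$. For the other term of $\delta^\star$ we hide a direction, as in~\cite{rl,jin}. Take $F=F_0$ with $v$ drawn from $\sigma$. The oracle answers according to $\phi(x/r)$ unless the resolution forbids it.

Consider the run in which all answers follow $\phi(x/r)$. It is independent of $v$. The true run agrees with it unless some queried point has $h|\ip v{\pi(x/r)}|>\delta/2$. By Lemma~\ref{l:leaf}, a stationary output must satisfy $\ip vx>0$. With $T$ queries, the success probability is therefore at most
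\[
\tfrac12+4T\exp(-n\delta^2/8h^2).
\]
For $\delta\ge h\log(n/\epsilon)/\sqrt n$, reaching $2/3$ requires $T\ge c\exp(\log^2(n/\epsilon)/8)$.
\end{proof}

\subsection{A chain of hidden directions}
We define functions $F_k(z,y_1,\dots,y_k)$ of $z\in\R^{d_0}$ and $y_j\in\R^d$. For a small absolute constant $\alpha$, let $D_0=2$ and
\[
R_k=\alpha2^{2k/3},\quad W_k=\alpha2^{5k/6},\quad D_k=2D_{k-1}+2R_k,\quad E_k=E_{k-1}+D_{k-1}.
\]
Then $2^{k+1}\le D_k\le C2^k$ and $D_k-E_k\le1+2\sum_{j\le k}R_j$. Fix a smooth nonincreasing $\Gamma$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

Let $A$ and $B$ be two copies of $F_{k-1}$, with the same variables but separate hidden vectors. Choose a unit \emph{key} $a\in\R^d$, and put $w=y_k/R_k$. Let $\chi$ and $\vartheta$ be fixed smooth nonincreasing functions of $\|w-a\|$. They fall from $1$ to $0$ on $[\frac18,\frac14]$ and on $[\frac13,\frac12]$, respectively. Define
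\begin{align}
F_k={}&R_k\phi(w)+(1-\chi)A+\chi(B-D_{k-1})\notag\\
&-\Big[\vartheta+(1-\vartheta)\,\Gamma\Big(\frac{A+E_{k-1}}{W_k}\Big)\Big]R_k\big(1+\phi(w)-\phi(w-a)\big).\label{eq:tree}
\end{align}
The last parenthesis lies in $[0,2]$. Minimizing $A$ turns on a slope towards the key, and reaching the key replaces $A$ by a lowered copy $B$.

Thus $F_K$ is described by a binary tree, with a vector $v_b$ at each leaf $b$ and a key at each internal node. We order these hidden vectors recursively: first those of $A$, then the key, then those of $B$. A point \emph{hits} $v_b$ if $\ip{v_b}{\pi(z)}>1/80$. It hits a key $a$ at height $k$ if $\|y_k/R_k-a\|<1/2$.

The \emph{pending keys} of $b$ belong to the ancestors at which $b$ lies in the copy $A$. Define $F^b$ by replacing \eqref{eq:tree} with $R_k\phi(w)+A$ at each of these ancestors. Then $F^b$ involves no hidden vector after $v_b$, and all pending keys come after $v_b$. Moreover, $F^b(x)$ is affine in $v_b$, with coefficient $-\pi(z)$ times a product of cutoffs $\chi$. This coefficient has norm at most $1$.

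\begin{lemma}\label{l:tree}
Let $K\ge1$. There is a fixed set of at least $2^K/4$ \emph{hard} leaves such that the following hold whenever all $\|v_b\|\in[1/2,1]$.
\begin{enumerate}
\item[(a)] $F_K(0)-\inf F_K\le D_K$, and the derivatives of orders $2,\dots,p+1$ are bounded independently of $K,d_0,d$.
\item[(b)] If $b$ is hard and $x$ hits neither $v_b$ nor a pending key of $b$, then $F_K(x)=F^b(x)$ and $\|\nabla F_K(x)\|\ge c_0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:tree}.

\subsection{Proof of the lower bound in Theorem~\ref{thm:noise}}
\begin{proof}
Let $n\ge\ell^2$. Use \eqref{eq:scale} with $F=F_K$, where $K$ is largest with $D_K\le1/h$. Then $2^K\ge c/h$ and $2K\le\ell$. Set $d=\lfloor n/2K\rfloor\ge\ell$ and $d_0=n-Kd\ge n/2$. Draw the keys uniformly and the $v_b$ from $N(0,I/(2d_0))$, all independently. With probability $0.99$, all $\|v_b\|$ lie in $[1/2,1]$. Put
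\[
\zeta=\sqrt{\ell/n},\qquad\nu=4\mu h(2h\zeta)^{\kappa-2},\qquad T_0=\lfloor c_2n^2/\nu^2\rfloor ,
\]
where $c_2$ is small. Let $L$ be the number of hard leaves. Regard the algorithm's output as one more query, and suppose that it makes at most $T=LT_0/2$ queries in all. We work in the coordinates of $F_K$.

\emph{An ideal game.}
The game has one phase for each hard leaf, in order. While a point of the current query hits the current $v_b$, the game advances to the next phase. It ends if no phase remains. Otherwise it answers the query $(x,x')$ using $D=F^b(x)-F^b(x')$, as follows.

Let $\Pi$ be the Gaussian prior of $v_b$, reweighted by the likelihoods of the random answers given so far in this phase. Let $\bar D$ be the mean of $D$ under $\Pi$, with the earlier hidden vectors fixed. If $|\bar D|>\zeta$, answer $\sgn\bar D$. Otherwise answer $1$ with probability $1/(1+e^{-\nu D})$.

\emph{One phase.}
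Condition on the history at the start of a phase, on the earlier hidden vectors, and on the algorithm's coins. The vector $v_b$ still has its prior law. Consider the auxiliary run in which this phase never ends. In that run, $\Pi$ is the true posterior, because the deterministic answers carry no information.

Logistic likelihoods of affine functions are log-concave. So Fact~\ref{f:lc} gives
\[
\operatorname{Var}_\Pi D\le4/n,\qquad\Pi(|D-\bar D|>\zeta)\le2e^{-\ell/8}.
\]
The Kullback--Leibler divergence between Bernoulli laws with log-odds $s$ and $t$ is at most $(s-t)^2/8$. Hence each answer carries at most $\nu^2/(2n)$ nats about $v_b$, and the first $T_0$ answers carry at most $c_2n/2$.

If the first $T_0$ queries were independent of $v_b$, they would hit it with probability at most $2T_0e^{-d_0/6400}\le e^{-c_3n}$, with $c_3$ absolute. By Fano's inequality, they actually hit it with probability at most
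\[
\frac{c_2n/2+\log2}{c_3n}\le\frac1{100}.
\]
The real phase agrees with the auxiliary run until the first hit. So it ends after fewer than $T_0$ answers with probability at most $1/100$.

\emph{The whole game.}
The game can end within $T$ queries only if at least $L/2$ phases are this short. By Markov's inequality, this has probability at most $1/50$. The probability that $|D-\bar D|>\zeta$ ever occurs is at most $2LTe^{-\ell/8}\le0.01$.

On the event that a query is answered in phase $b$, the history and this event are determined by the coins and the hidden vectors up to $v_b$. The pending keys are therefore still uniform. A fixed point hits a uniform key only if the key lies in a cap $\{\ip au\ge\sqrt3/2\}$. So a pending key is ever hit with probability at most $2TKe^{-3d/8}\le0.01$.

\emph{The real oracle.}
It follows the ideal game until one of these three events occurs, and answers correctly from that query on. Before then, Lemma~\ref{l:tree}(b) shows that the true gap of $f$ is $hD$. If $|\bar D|>\zeta$, the answer is correct. Otherwise $|D|\le2\zeta$, and the advantage is
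\[
\tanh(\nu|D|/2)\ge\nu|D|/4\ge\mu(h|D|)^{\kappa-1}.
\]
So the oracle is $(\mu,\kappa)$-reliable.

With probability at least $0.9$, we have $f\in\F_p$ and none of the three events occurs. In that case, Lemma~\ref{l:tree}(b) shows that no queried point is $\epsilon$-stationary. Some fixed instance therefore defeats the algorithm. Finally,
\[
T\ge\frac{cn^2}{h\nu^2}\ge\frac{c\,n^\kappa}{\mu^2h^{2\kappa-1}\ell^{\kappa-2}}.\qedhere
\]
\end{proof}

\appendix
\section{Proof of Lemma~\ref{l:shadow}}\label{app:shadow}
Translate so that $\nabla q(y)=Hy$. Write $A=|H|$, $\beta=C\ell^2$ and $\omega=\ell^{-4}$. Since the spectrum of $A$ lies in $[1,m]$, we have $\|e^{-As}\|\le e^{-s}$ and
\begin{gather*}
\|A^ae^{-As}\|\le\min\{m,1/s\}^a\qquad(a=\tfrac12,1),\\
\int_0^\infty\|A^{1/2}e^{-As}\|\,ds\le3,\qquad\int_0^\infty\|Ae^{-As}\|\,ds\le2+\log m\le\ell-1 .
\end{gather*}
Let $w$ solve $\dot w=-Hw$ with $P_+w(0)=P_+y(0)$ and $P_-w(\tau)=P_-y(\tau)$. Define
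\[
\En=q(w(0))-q(w(\tau))=\int_0^\tau\|\dot w\|^2ds .
\]
Reversing time and replacing $q$ by $-q$ preserves the hypotheses and exchanges $P_+$ and $P_-$. Each estimate below for $P_+$ therefore has a mirror image for $P_-$.

\paragraph{The error.}
Let $M_k(s)$ be the increment of $M$ over the part of stage $k$ before time $s$. By linearity and variation of constants, $P_+(y-w)=\bar e+\sum_ke_k$, where
\[
\bar e(s)=-\int_0^se^{-A(s-t)}P_+b(t)\,dt,\qquad e_k(s)=P_+M_k(s)-\int_0^sAe^{-A(s-t)}P_+M_k(t)\,dt .
\]
Thus $\|e_k\|\le\ell\omega_k$ at all times. After stage $k$, $M_k$ is constant and $\dot e_k=-Ae_k$. Also,
\[
\|\bar e\|\le\beta\min\{\tau,1\},\quad\|A^{1/2}\bar e\|\le3\beta,\quad\|A\bar e\|\le\beta\ell,\quad\|\dot{\bar e}\|\le\beta\ell .
\]
Since $\sum\omega_k\le3\omega$, the vector $y-w$ changes by at most $12\ell\omega+2\beta\ell\omega\le1/2$ over any time interval of length at most $\omega$.

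If $\tau_k<\omega_k$, then $y$ moves by at least $1$ in stage $k$, so $w$ moves by at least $1/2$. Cauchy--Schwarz gives $\En\ge1/(4\tau_k)$. Hence, for every $k$,
\begin{equation}\label{eq:time}
1/\tau_k\le1/\omega_k+4\En .
\end{equation}

\paragraph{The endpoint.}
Let $z=y(\tau)-w(\tau)$, which lies in the range of $P_+$. For $k<J$, the term $e_k$ has decayed for time at least $\tau_{k+1}$. We also have $\omega_k\le2\omega_{k+1}$ and $m\omega_J\le\omega$. For $a=\frac12,1$, this gives
\[
\sum_k\|A^ae_k(\tau)\|\le\ell\omega+2\ell\sum_k\omega_k\tau_k^{-a}.
\]
Moreover, $\|z\|/\sqrt\tau\le\beta+3\ell\omega/\sqrt{\tau_0}$. Inserting \eqref{eq:time} yields
\[
\|A^{1/2}z\|+\|z\|/\sqrt\tau\le C\big(\ell^2+\ell^{-3}\sqrt\En\big),\qquad\|Az\|\le C(\ell^3+\En).
\]
Let $v=P_+Hw(\tau)$. The function $\|P_+\dot w(s)\|$ is nonincreasing, so $\|v\|^2\le\En/\tau\le\En(\ell^4+4\En)$. It follows that
\begin{align*}
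|q(y(\tau))-q(w(\tau))|&\le\sqrt{\En/\tau}\,\|z\|+\tfrac12\|A^{1/2}z\|^2\le\En/4+C\ell^4,\\
\|P_+\nabla q(y(\tau))\|&\le\|v\|+\|Az\|\le C(\En+\ell^4).
\end{align*}
The same bounds hold at time $0$ with $P_-$. The two bounds on values give $q(y(0))-q(y(\tau))\ge\En/2-C\ell^4$. The two bounds on gradients then finish the proof.\qed

\section{Proof of Lemma~\ref{l:tree}}\label{app:tree}
\paragraph{Values.}
Let $V_k=\phi(z)+\sum_{j\le k}R_j\phi(y_j/R_j)\ge0$. Induction in \eqref{eq:tree} gives
\[
V_k-D_k\le F_k\le V_k .
\]
This proves the bound on the initial gap. It also shows that $-2D_{k-1}\le B-D_{k-1}-A\le0$.

\paragraph{Derivatives.}
Let $M_j(k)$ be the supremum of $\|\nabla^jF_k\|$ over all points and admissible hidden vectors. Each $M_j(0)$ is bounded by a constant. The product rule gives
\[
M_1(k)\le(1+CR_k/W_k)M_1(k-1)+C+CD_k/R_k .
\]
Since $R_k/W_k=2^{-k/6}$ is summable, $M_1(k)\le C2^{k/3}$.

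Let $j\ge2$, and suppose that $M_i\le C$ for $2\le i<j$. Differentiate \eqref{eq:tree} $j$ times. Every derivative in $y_k$ contributes a factor $1/R_k$. The terms are bounded as follows.
\begin{itemize}
\item In $(1-\chi)A+\chi(B-D_{k-1})$, the terms with no derivative on $\chi$ total at most $M_j(k-1)$. The others are at most $C2^{k/3}/R_k+CD_k/R_k^2\le C2^{-k/3}$.
\item In the rest of \eqref{eq:tree}, terms with no derivative on the factor $\Gamma(\cdot)$ are at most $CR_k^{1-j}\le C2^{-k/3}$.
\item For $1\le i<j$ we have $M_i(k-1)/W_k\le C2^{-k/2}$. By the chain rule, terms with between $1$ and $j-1$ derivatives on $\Gamma(\cdot)$ are at most $C2^{-k/2}$.
\item The term with all $j$ derivatives on $\Gamma(\cdot)$ is at most $CR_k(M_j(k-1)/W_k+2^{-k})$.
\end{itemize}
Hence $M_j(k)\le(1+C2^{-k/6})M_j(k-1)+C2^{-k/3}$, which stays bounded. This proves (a).

\paragraph{Small gradients occur only near the bottom.}
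We claim that $\|\nabla F_k\|<c_0$ implies $F_k\le-E_k$. For $k=0$ this is Lemma~\ref{l:leaf}. Suppose that $k\ge1$ and $\|\nabla F_k\|<c_0$.

If $\|w-a\|\ge1/4$, then $\chi$ and $\nabla\chi$ vanish. Since $\Gamma'\le0$, the gradient in the variables of $A$ is $\nabla A$ times a factor of at least $1$. By induction, $A\le-E_{k-1}$. The square bracket in \eqref{eq:tree} then equals $1$ for every $y_k$. So $\nabla_{y_k}F_k=\pi(w-a)$, whose norm exceeds $1/9$. This is a contradiction.

Thus $\|w-a\|<1/4$, the bracket equals $1$ nearby, and
\[
\nabla_{y_k}F_k=\pi(w-a)+(B-D_{k-1}-A)\nabla_{y_k}\chi .
\]
Both terms are nonnegative multiples of $w-a$. Hence $\|\pi(w-a)\|<1/9$ and $\|w-a\|<1/8$. In that region, $F_k=B-D_{k-1}+R_k(\phi(w-a)-1)$. So $\|\nabla B\|<c_0$, and $F_k\le-E_{k-1}-D_{k-1}=-E_k$.

\paragraph{Hard leaves.}
Write $b=(b_1,\dots,b_K)$, where $b_k=0$ if the leaf lies in the copy $A$ at height $k$, and $b_k=1$ otherwise. Let $F_k^b$ be the part of $F^b$ at its ancestor of height $k$, and let $S_k=\sum_{j\le k}(1-b_j)2^j$. By induction,
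\[
F_k^b\ge V_k-D_k+S_k .
\]
The step with $b_k=0$ uses $D_k-D_{k-1}\ge2^k$. The step with $b_k=1$ uses $S_{k-1}\le D_{k-1}$.

Put $X_k=2\sum_{j\le k}R_j+W_{k+1}$. Call $b$ hard if $b_1=0$ and $S_k\ge1+X_k$ for all $1\le k\le K$. For a uniformly random leaf with $b_1=0$, the number $S_k-1$ is uniform on the first $2^{k-1}$ terms of $1,5,9,\dots$. At most $X_k$ of these terms are below $X_k$. Choose $\alpha$ so that $\sum_kX_k2^{1-k}\le1/2$ and $W_1\le1/80$. Then at least a quarter of all leaves are hard.

Let $b$ and $x$ be as in (b). We have
\[
F_k^b(x)\ge-E_k+W_{k+1}\qquad(0\le k\le K).
\]
For $k\ge1$ this follows from hardness. For $k=0$ it holds because $x$ does not hit $v_b$.

We now show, by induction along the ancestors of $b$, that $F_k(x)=F_k^b(x)$. If $b_k=1$, the two are given by the same formula with equal inputs. If $b_k=0$, the last display makes the factor $\Gamma(\cdot)$ vanish, and $\chi=\vartheta=0$ because the key is not hit. So \eqref{eq:tree} reduces to $R_k\phi(w)+A$.

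Finally, $F_K(x)>-E_K$, so $\|\nabla F_K(x)\|\ge c_0$.\qed

\end{document}
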